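# Double Robustness Needs More Than Overlap: The Limits of Double Reinforcement Learning under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double reinforcement learning (DRL) evaluates a policy in a Markov decision process by combining estimates of the stationary density ratio and the $q$-function. If their $L^2$ errors are $\alpha$ and $\beta$, its bias is $O(\alpha\beta)$. This guarantee assumes that the data cover the target policy and also cover their own next states. The direct and importance-sampling estimators need only the first assumption. We show that double robustness needs the second. Without it, every estimator has constant worst-case error even when one of the two estimates is arbitrarily accurate. The minimax contribution of the nuisance errors becomes $\min\{\alpha,\beta,(\alpha\beta)^{2/3}\}$, so the usual $n^{-1/4}$ threshold moves to $n^{-3/8}$. DRL itself then needs $n^{-1/2}$, but soft-thresholding its weights attains the minimax rate and restores efficiency. We also characterize which guarantees are attainable when the errors are unknown, and we determine the minimax rate for nonstationary trajectories.

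## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data logged under another policy. Kallus and Uehara (2022), henceforth KU, derived the efficiency bound for this problem in time-invariant Markov decision processes (MDPs) and showed that their DRL estimator attains it. DRL takes two inputs: an estimate $\hat w$ of the stationary density ratio and an estimate $\hat q$ of the $q$-function. It is consistent if either input is. It is efficient if both are and the product of their errors is $o_p(n^{-1/2})$.

These results, Theorems 6 and 8 of KU, rest on two coverage conditions, stated together as their condition (6a). The first bounds $w$ and is usually called *single-policy coverage*. The second bounds the density of the logged next states relative to the logged current states by a constant, which we call $L$.

The second condition holds for stationary data. It can fail for a nonstationary log, because the final step may enter a region where no transition was recorded. It may look removable, since bounded $w$ already keeps the target policy away from such regions.

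We show that no estimator can remove it, and we compute the exact cost of weakening it. Table 1 summarizes the rates, where
$$\Phi(\alpha,\beta)=\min\{\alpha,\ \beta,\ (\alpha\beta)^{2/3}\}.$$

| Next-state coverage | Estimator | Worst-case error | Common nuisance rate needed for error $n^{-1/2}$ |
|---|---|---|---|
| $L=O(1)$ | DRL, which is optimal | $n^{-1/2}+\alpha\beta$ | $n^{-1/4}$ |
| none | DRL | $n^{-1/2}+\alpha$ | $n^{-1/2}$ |
| none | best possible | $n^{-1/2}+\Phi(\alpha,\beta)$ | $n^{-3/8}$ |
| general $L$ | best possible | $n^{-1/2}+\min\{\Phi(\alpha,\beta),\sqrt L\alpha\beta\}$ | $n^{-3/8}\vee(Ln)^{-1/4}$ |

*Table 1. Order of the error from $n$ independent transitions, for $\beta\ge n^{-1/2}$.*

### 1.1. Organization

Sections 1.2–1.4 give the setup, the risk criterion and related work. Section 2 contains the lower bounds. Section 3 gives matching estimators, first for known and then for unknown nuisance errors. Section 4 treats nonstationary trajectories, and Section 5 concludes. Proofs are in the appendix.

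### 1.2. Problem Setup and Notation

Rewards lie in $[0,1]$, the discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. The target policy $\pi_e$, its initial distribution and the behavior policy $\pi_b$ are known. We write $\mathrm E_0$ for expectation under the target's initial distribution and $\eta=\pi_e/\pi_b$.

Let $q$ and $v$ be the target's value functions, and let $d$ be its normalized discounted state-visitation distribution. The estimand is $\rho=(1-\gamma)\mathrm E_0v$.

Until Section 4 we use *transition sampling*. We observe $n$ independent copies of $(s,a,r,s')$ with $s\sim p$ and $a\sim\pi_b(\cdot\mid s)$. The law of $s'$ is $p'$, and $w$ is the density of $d$ with respect to $p$. The expectation $\mathrm E$ and norm $\|\cdot\|_2$ refer to one transition, and $\mathbb P_n$ is the sample average. For bounded $f$, the flow equation (KU, Lemma 1) reads
$$\mathrm E[w(s)f(s)]=(1-\gamma)\mathrm E_0f+\gamma\,\mathrm E[w(s)\eta(s,a)f(s')].\tag{1}$$

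Given $\hat q$, put $\hat v(s)=\mathrm E_{a\sim\pi_e(\cdot\mid s)}\hat q(s,a)$ and $\hat\delta=r+\gamma\hat v(s')-\hat q(s,a)$. Let $\delta$ be the same residual for $q$. The direct method (DM), marginalized importance sampling (MIS) and DRL estimators are
$$(1-\gamma)\mathrm E_0\hat v,\qquad \mathbb P_n[\hat w\eta r],\qquad (1-\gamma)\mathrm E_0\hat v+\mathbb P_n[\hat w\eta\hat\delta].$$
The efficient influence function is $w\eta\delta$, and the efficiency bound is $\mathrm{EB}=\mathrm E[w^2\eta^2\delta^2]$ (KU, Theorem 3).

### 1.3. Minimax Risk with Black-Box Nuisances

We treat $\hat w$ and $\hat q$ as fixed functions, as if fitted on a separate sample. Fix constants $C_w\ge4$ and $C_\eta\ge1$. An *instance* is an OPE problem together with a pair $(\hat w,\hat q)$ such that
$$0\le w,\hat w\le C_w,\qquad \eta\le C_\eta,\qquad 0\le\hat q\le H.$$

For $L\in[4,\infty]$, let $\mathcal P_L(\alpha,\beta)$ be the set of instances with
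$$\|\hat w-w\|_2\le\alpha,\qquad\|\hat q-q\|_2\le\beta,\qquad p'\le Lp.$$
When $L=\infty$ the last condition is dropped. An estimator is any measurable function of the data, the nuisance estimates and the known quantities. Its risk is
$$R_L(\hat\rho;\alpha,\beta)=\sup_{\mathcal P_L(\alpha,\beta)}\mathrm E|\hat\rho-\rho|.$$

Unless stated otherwise, $\alpha,\beta\in(0,1]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\gamma$, $C_w$ and $C_\eta$. We do not optimize these constants.

### 1.4. Summary of Related Literature

**Doubly robust OPE.** Stationary density ratios were developed for OPE by Liu et al. (2018). They were combined with value functions by KU, Tang et al. (2020) and Uehara et al. (2020). Uehara et al. (2021) control Bellman residuals under completeness assumptions. If $\|\mathrm E[\hat\delta\mid s,a]\|_2$ is small, Cauchy–Schwarz gives a product bound that does not involve $L$. Our results show that accuracy of $\hat q$ itself cannot substitute for that guarantee, however $\hat q$ is post-processed.

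**Black-box lower bounds.** The criterion of Section 1.3 is due to Balakrishnan et al. (2023). Jin and Syrgkanis (2025) prove that first-order debiasing is rate-optimal for a broad class of functionals. The remainder there is a product of errors, plus a square in some cases. Gu et al. (2026) and Liu et al. (2026) study ways to improve on double machine learning. In the first row of Table 1, the upper bound is KU's and the lower bound is of this familiar type. The other rows describe a regime in which the optimal rate is slower than the product and first-order debiasing is slower still.

**Coverage in offline RL.** The condition $p'\le Lp$ is an averaged form of the pushforward condition of Xie and Jiang (2021). Amortila et al. (2023) show that a condition of this kind matters for misspecified linear value estimation. Foster et al. (2022) and Jia et al. (2024) prove hardness under coverage and value realizability. We borrow their device of hiding, in a large state space, states that the data visit but the target does not. In those works the learner has no estimate of $w$. Here it has estimates of both functions, and one may be exact.

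**Weight modification and adaptation.** Su et al. (2020) and Mehrabi and Wager (2024) shrink or truncate large weights to reduce variance. We remove small weights to reduce bias. Theorem 5 is in the spirit of the between-class modulus of Cai and Low (2004). Theorem 2 superposes hard problems at many scales, as in Ritov and Bickel (1990).

## 2. Lower Bounds

Our main result compares two situations. In the first, $\hat q$ is very accurate and $\hat w$ need not be. In the second, $\hat w$ is exact.

**Theorem 1 (Two-class lower bound).** *Let $\alpha\in(0,1]$, $0<\beta\le\beta'\le1$ and $L\in[4,\infty]$. For every $n$ and every estimator, even one that knows $p$,*
$$R_L(\hat\rho;\alpha,\beta)+R_L(\hat\rho;0,\beta')\ \ge\ \frac{\gamma^2(1-\gamma)}8\,\min\{\Phi(\alpha,\beta'),\ \sqrt L\,\alpha\beta\}.$$

**Corollary 1 (No estimator is uniformly doubly robust).** *For every $n$, every $\beta\in(0,1]$ and every estimator,*
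$$R_\infty(\hat\rho;1,\beta)+R_\infty(\hat\rho;0,1)\ge\gamma^2(1-\gamma)/8.$$

Each of these two classes is easy on its own. DM has error $O(\beta)$ on the first, and MIS has error $O(n^{-1/2})$ on the second. The data cannot reveal which of them to use. Bandits have no such difficulty, because at $\gamma=0$ the next state plays no role.

**Corollary 2 (Risk of DRL).** *The DRL estimator satisfies $R_L(\hat\rho_{\rm DRL};\alpha,\beta)\gtrsim\min\{\alpha,\sqrt L\alpha\beta\}$.*

So for $L=\infty$, an accurate $\hat q$ gives DRL no worst-case advantage over MIS.

**Remark 1 (Source of the exponent).** Suppose $\hat w\approx h$ on a region $A$ of constant data mass, and the mean residual observed on $A$ has size $\Delta$. There are two explanations.

1. The estimate $\hat q$ is right on the data. The residual comes from a fraction $\Delta$ of $A$ that the target never visits and whose successors are uncovered. This requires an error $\alpha\approx h\sqrt\Delta$ in $\hat w$.
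2. The estimate $\hat w$ is right, and $\hat q$ is off by $\Delta$ on the successors of $A$. Single-policy coverage lets these successors have data mass as small as $h$. This requires an error $\beta\approx\sqrt h\,\Delta$ in $\hat q$.

The two policy values differ by about $h\Delta=(\alpha\beta)^{2/3}$.

KU state their results for a fixed MDP as $n\to\infty$. The obstruction persists in that formulation.

**Theorem 2 (A fixed MDP).** *Let $\alpha_n,\beta_n\in(0,1]$ and $\ell_n\to0$. For every sequence of estimators there is a single OPE problem, with $w\le4$, transition densities and a known full-support $p$, for which the following holds. There are deterministic $\hat w_n\in[0,4]$ and $\hat q_n\in[0,H]$ with*
$$\|\hat w_n-w\|_2\le\alpha_n,\qquad\|\hat q_n-q\|_2\le\beta_n,\qquad\|\hat w_n-w\|_2\|\hat q_n-q\|_2\le e^{-n},$$
*and yet*
$$\limsup_{n}\ \mathrm P\big(|\hat\rho_n-\rho|\ge\ell_n\Phi(\alpha_n,\beta_n)\big)\ge1/3.$$

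Let $\alpha_n$ and $\beta_n$ tend to zero slowly. Then every hypothesis of KU's Theorem 6 holds except next-state coverage, and convergence can be made slower than any prescribed rate. Consistency without a rate does survive at a fixed MDP with $p'\ll p$, by bounded convergence.

## 3. Optimal Estimators under Transition Sampling

### 3.1. Thresholded DRL

Remark 1 shows that the difficulty lies where $\hat w$ is small but positive. For $\tau\in[0,C_w]$, define
$$\hat\rho_\tau=(1-\gamma)\mathrm E_0\hat v+\mathbb P_n\big[(\hat w-\tau)_+\,\eta\,\hat\delta\big].$$
This is DRL at $\tau=0$ and DM at $\tau=C_w$. With the convention $\alpha^2/0=\infty$, put
$$B_\tau(\alpha,\beta)=\sqrt\tau\,\beta+\min\{\alpha,\ \alpha^2/\tau,\ \sqrt L\alpha\beta\}\quad(\tau<C_w),\qquad B_{C_w}(\alpha,\beta)=\beta.$$

**Lemma 1 (Bias and fluctuation).** *There is a constant $K=K(\gamma,C_w,C_\eta)$ such that, on $\mathcal P_L(\alpha,\beta)$,*
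$$|\mathrm E\hat\rho_\tau-\rho|\le KB_\tau(\alpha,\beta)\ \text{ for all }\tau,\qquad \mathrm E\sup_\tau|\hat\rho_\tau-\mathrm E\hat\rho_\tau|\le Kn^{-1/2}.$$

**Theorem 3 (Minimax rate).** *Uniformly in $n$, $\alpha$, $\beta$ and $L\in[4,\infty]$,*
$$\inf_{\hat\rho}R_L(\hat\rho;\alpha,\beta)\asymp(\beta\wedge n^{-1/2})+\min\{\Phi(\alpha,\beta),\ \sqrt L\alpha\beta\}.$$
*The rate is attained by $\hat\rho_\tau$ for a suitable $\tau$.*

Thresholding also recovers the optimal variance. For this, $\hat q$ needs to be accurate only where the target goes. Define $\|f\|_e^2=\mathrm E[w\eta f^2]$, so that $\|f\|_e\lesssim\|f\|_2$.

**Theorem 4 (Efficiency without next-state coverage).** *Fix an OPE problem with $w\le C_w$ and $\eta\le C_\eta$. Use two-fold cross-fitting with estimates $\hat w^{[j]}\in[0,C_w]$ and $\hat q^{[j]}\in[0,H]$. Suppose that $\|\hat w^{[j]}-w\|_2=O_p(\alpha_n)$ and $\|\hat q^{[j]}-q\|_e=O_p(\beta_n)$, where*
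$$\alpha_n=o(n^{-1/4}),\qquad\beta_n=o(1),\qquad\alpha_n\beta_n=o(n^{-3/4}).$$
*Choose $\tau_n$ with $\sqrt n\alpha_n^2\ll\tau_n\ll1\wedge(n\beta_n^2)^{-1}$. Then*
$$\hat\rho_{\tau_n}=\rho+\mathbb P_n[w\eta\delta]+o_p(n^{-1/2}),$$
*and so $\sqrt n(\hat\rho_{\tau_n}-\rho)\to\mathcal N(0,\mathrm{EB})$ in distribution.*

Consider nonparametric rates $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$ with $a,b\in(0,1/2)$. Theorem 4 gives efficiency if $a+b>3/4$. Theorem 2 rules out even a guarantee of $\sqrt n$-consistency if $a+b<3/4$. With next-state coverage, $a+b>1/2$ suffices.

### 3.2. Unknown Nuisance Errors

Part of the appeal of DRL is that it achieves its bound without knowing $\alpha$ or $\beta$. We now determine every bound that can be achieved in this way. For $c=(\alpha,\beta)$ and $c'=(\alpha',\beta')$ in $(0,1]^2$, let $\bar\beta=\beta\vee\beta'$ and
$$\Omega_L(c,c')=\min\{\Phi(\alpha,\bar\beta),\sqrt L\alpha\beta\}\ \vee\ \min\{\Phi(\alpha',\bar\beta),\sqrt L\alpha'\beta'\}.$$

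**Theorem 5 (Attainable guarantees).** *Fix $n$ and $L\in[4,\infty]$.*

*(i) Every estimator satisfies, for all $c$ and $c'$,*
$$R_L(\hat\rho;c)+R_L(\hat\rho;c')\ge\frac{\gamma^2(1-\gamma)}{16}\,\Omega_L(c,c').$$

*(ii) Conversely, let $G:(0,1]^2\to[0,\infty)$ satisfy $G(c)+G(c')\ge\Omega_L(c,c')$ for all $c,c'$. Then a single estimator satisfies $R_L(\hat\rho;c)\lesssim G(c)+n^{-1/2}$ for all $c$.*

KU's bound corresponds to $G=\sqrt L\alpha\beta$. For $L=\infty$ we have $\Omega_\infty(c,c')=\Phi(\alpha\vee\alpha',\beta\vee\beta')$. Guarding against an error in either nuisance is then as hard as guarding against both errors at once.

Some second-order protection remains. For $a,b>1$, the bound $\alpha^a+\beta^b+n^{-1/2}$ is attainable at $L=\infty$ if and only if
$$1/a+1/b\ge3/2.$$
For sufficiency, put $x=\alpha^a\vee\beta^b$ and note that $\alpha\beta\le x^{3/2}$. For necessity, let $\alpha^a=\beta^b\to0$. In particular, one estimator attains $\alpha^{4/3}+\beta^{4/3}+n^{-1/2}$ without knowing either error.

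## 4. Nonstationary Trajectories

Now suppose we observe $N$ independent trajectories with $T$ transitions each, and put $n=NT$. The initial distribution of the data is unknown. We assume neither stationarity nor mixing. KU (Remark 8) suggest applying DRL to the pooled transitions and leave the dependence of the error on $T$ open.

Let $p=T^{-1}\sum_{t<T}p^{(t)}$, where $p^{(t)}$ is the law of $s_t$. Define $w$, the norms and $\mathcal P_\infty(\alpha,\beta)$ using this $p$.

**Theorem 6 (Minimax rate without stationarity).** *Uniformly in $N,T\ge1$ and $\alpha,\beta\in(0,1]$, the minimax risk over $\mathcal P_\infty(\alpha,\beta)$ is of order*
$$(\beta\wedge n^{-1/2})+\frac\beta{\sqrt N}+\alpha\beta+\Phi_T,\qquad \Phi_T=\min\Big\{\frac1T,\ \frac\alpha{\sqrt T},\ \frac\beta{\sqrt T},\ \frac{(\alpha\beta)^{2/3}}{T^{1/3}}\Big\}.$$
*If $\beta\le n^{-1/2}$, DM attains it. Otherwise it is attained by pooled DRL with a threshold applied only to the last transition of each trajectory.*

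The term $\beta/\sqrt N$ is the cost of having no mixing. The term $\Phi_T$ is the cost of uncovered final states. At $\alpha=\beta=n^{-1/4}$ the risk is of order
$$n^{-1/2}\max\{(N/T)^{1/6},\ (T/N)^{1/4}\}.$$
Thus $n^{-1/4}$ nuisance rates give a $\sqrt n$ rate on this class exactly when $N\asymp T$.

**Remark 2 (A common starting state).** The instances behind Theorem 1 have one action, so only the state distributions differ. They can also be realized by two policies with the same starting state.

Add a starting state with two actions and reward $1/2$. The target's action leads to the original initial state, and the other action leads to a draw from the original $p$. Let $\pi_b$ choose uniformly there, and take $T=2$. As in the appendix, take $\hat q=H/2$ and let $\hat w$ be the ratio of $d$ to $p$ on each block. The nuisance errors at most double, the value gap is multiplied by $\gamma$, and the data remain indistinguishable. The $L=\infty$ lower bound therefore holds here up to constants, with $C_w=16$ and $C_\eta=2$.

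## 5. Conclusions

Single-policy coverage is enough to use an accurate density ratio, and it is enough to use an accurate $q$-function. It is not enough to use whichever of the two happens to be accurate. The next-state condition in KU's theorems is therefore essential, and Theorems 3, 5 and 6 give the cost of relaxing it up to constants. These results concern black-box $L^2$ guarantees. We leave open the corresponding thresholds for smoothness classes and the sharp dependence on $\gamma$.

## Appendix A. Technical Background

**Le Cam's inequality.** Consider two priors on instances that give the estimator the same side information. Suppose $\rho$ is constant under each, with values $\rho_0$ and $\rho_1$. Suppose also that the two mixture laws of the data are at total variation distance $\kappa$.

Then the two mean absolute errors of any estimator sum to at least $(1-\kappa)|\rho_0-\rho_1|$. The two probabilities of an error of at least $|\rho_0-\rho_1|/2$ sum to at least $1-\kappa$.

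**Bernoulli samples.** Suppose $0\le x\le1/(8\sqrt m)$. Samples of size $m$ from $\mathrm{Bernoulli}(1/2+x)$ and $\mathrm{Bernoulli}(1/2-x)$ have Kullback–Leibler divergence at most $4mx^2/(1/4-x^2)\le4/15$. By Pinsker's inequality their total variation distance is below $1/2$.

**Hidden splits.** Let $A$ be a copy of $[0,1)$. Cut it into $M$ equal cells and regard each cell as a circle. A *hidden split with fraction $f$* chooses in every cell, independently, an arc of relative length $f$ with a uniform starting point. Let $A_1$ be the union of the arcs and let $A_0=A\setminus A_1$. We call $A$ a *block* and $A_0,A_1$ its *pieces*. Different blocks are split independently.

**Lemma 2.** *Suppose data are generated in two stages. First, the rewards and the pieces containing at most $k$ points are drawn, independently of the splits. Second, each point is drawn independently and uniformly from its piece. Let $X$ be the data with each point replaced by its block.*

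*For two such experiments, possibly with different fractions, average the law of the data over the splits. The two averaged laws are within $\mathrm{TV}(X,X')+k^2/M$ in total variation.*

*Proof.* A uniform point of a piece is obtained by choosing a uniform cell, and then a uniform position in that cell's arc or its complement. If the chosen cells are distinct, their starting points are independent and uniform. The positions are then independent and uniform in their cells, whatever the pieces were.

On this event the data can be coupled exactly with $X$ supplemented by independent uniform points of the blocks. The event fails with probability at most $k^2/(2M)$. Apply this to both experiments and use the triangle inequality. ∎

## Appendix B. Proofs

### Proof of Theorem 1

We may assume $L<\infty$. The case $L=\infty$ follows by taking $L=4\vee\beta^{-2}$, since then $\sqrt L\alpha\beta\ge\alpha\ge\Phi(\alpha,\beta')$.

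**Parameters.** Let $\omega=\min\{\Phi(\alpha,\beta'),\sqrt L\alpha\beta\}$ and define
$$h=1\wedge\frac{\alpha^2}\omega,\qquad \varepsilon=\frac{\alpha^2}{2h^2},\qquad \theta=\frac{\omega h}{2\alpha^2},\qquad \Delta=\varepsilon\theta=\frac\omega{4h},\qquad b=h\vee\frac2L,\qquad \lambda=\frac{2\varepsilon}{Lb}.$$
Since $\omega\le\alpha\le1$ and $L\ge4$,
$$\alpha\le h\le b\le1,\qquad 0<\lambda\le\varepsilon\le\tfrac12,\qquad\theta\le\tfrac12.$$

**Construction.** There is one action. The state space consists of two atoms $o,z$ and two blocks $A,B$. We also regard each atom as a block. The target starts at $o$. The data distribution is uniform within each block, with
$$p(o)=p(A)=\tfrac14,\qquad p(B)=\tfrac b4,\qquad p(z)=\tfrac{2-b}4.$$

From $o$ the chain enters $A$ with probability $h/2$, enters $B$ with probability $\gamma h/2$, and otherwise moves to $z$. From $A$ it moves to $B$. From $B$ and from $z$ it moves to $z$. Rewards are $\mathrm{Bernoulli}(1/2+u(s))$, independent of $s'$ given $s$.

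We define two random MDPs, $\mathsf Q$ and $\mathsf W$, using hidden splits. Every move into a set lands uniformly in that set.

| | $\mathsf Q$ | $\mathsf W$ |
|---|---|---|
| Fraction of $A_1$ | $\varepsilon$ | $0$ |
| Fraction of $B_1$ | $\lambda$ | $1/2$ |
| Entering $A$ from $o$ | $A_0$ | $A$ |
| Entering $B$ from $o$ | $B_1$ with probability $2\lambda$, else $B_0$ | $B_0$ |
| Leaving $A$ | $A_i\to B_i$ | $A\to B_1$ |
| Nonzero values of $u$ | $-\gamma\theta$ on $A_1$; $\theta$ on $B_1$ | $-\gamma\Delta$ on $A$; $\Delta$ on $B_1$; $2\lambda\theta-\Delta$ on $B_0$ |

Since $0\le\lambda\theta\le\Delta$, we have $|2\lambda\theta-\Delta|\le\Delta$. Hence $|u|\le1/2$ in both MDPs.

**Density ratios.** Put $g=\gamma^2(1-\gamma)h/2$. In both MDPs, $d(o)=1-\gamma$ and $d(A)=g/\gamma$. The block $B$ receives visitation mass $g$ from $o$ and $g$ from $A$.

On each block $Y$, set $\hat w=d(Y)/p(Y)$. This function is the same for $\mathsf Q$ and $\mathsf W$ and does not depend on the splits. It satisfies $\hat w(A)\le h/2$, $\hat w(B)\le1$ and $\hat w\le4$.

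Under $\mathsf W$, each half of $B$ receives mass $g$. So $d$ is uniform in each block and $w=\hat w$.

Under $\mathsf Q$, $d(B_1)=2\lambda g=\lambda d(B)$, so $w=\hat w$ outside $A$. On $A_1$ we have $w=0$, and on $A_0$ we have $w=\hat w/(1-\varepsilon)\le1$. Therefore
$$\|\hat w-w\|_2^2=\frac{\hat w(A)^2}4\cdot\frac\varepsilon{1-\varepsilon}\le\frac{h^2\varepsilon}8\le\alpha^2 .$$

**Value functions.** Set $\hat q\equiv H/2$ and $V=q-\hat q$. Then $V(s)=u(s)+\gamma\mathrm E[V(s')\mid s]$. In both MDPs, $V=u$ on $B$ and $V=0$ on $A\cup\{z\}$. At $o$,
$$V_{\mathsf Q}(o)=\gamma^2h\lambda\theta,\qquad V_{\mathsf W}(o)=\tfrac12\gamma^2h(2\lambda\theta-\Delta).$$
The policy values do not depend on the splits, and
$$\rho_{\mathsf Q}-\rho_{\mathsf W}=g\Delta=\gamma^2(1-\gamma)\,\omega/8.\tag{2}$$

Under $\mathsf Q$, using $h^2\lambda^2\le b\lambda$,
$$\|V\|_2^2\le\tfrac14h^2\lambda^2\theta^2+\tfrac14b\lambda\theta^2\le\frac{\varepsilon\theta^2}L=\frac{\omega^2}{8L\alpha^2}\le\beta^2.$$

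Under $\mathsf W$,
$$\|V\|_2^2\le\tfrac1{16}h^2\Delta^2+\tfrac14b\Delta^2\le\frac{b\,\omega^2}{32h^2}.$$
If $b=h$, this is at most $\omega^2/h=\omega^2\vee(\omega^3/\alpha^2)\le\beta'^2$. If $b=2/L$, it is at most $\omega^2/(L\alpha^2)\le\beta^2\le\beta'^2$.

**Next-state coverage.** In both MDPs, the ratio $p'/p$ is $0$ at $o$, at most $4$ at $z$, and at most $h$ on $A$. Under $\mathsf W$ it is at most $1$ on $B_0$ and equals $2/b\le L$ on $B_1$. Under $\mathsf Q$ its values on $B_1$ and $B_0$ are, respectively,
$$\frac{\varepsilon+\gamma h\lambda}{b\lambda}\le\frac L2+1,\qquad\frac{1-\varepsilon+\gamma h(1-2\lambda)/2}{b(1-\lambda)}\le\frac L2+\frac12.$$
Both are at most $L$.

Thus, for every realization of the splits, $\mathsf Q\in\mathcal P_L(\alpha,\beta)$ and $\mathsf W\in\mathcal P_L(0,\beta')$.

**Indistinguishability.** The two MDPs have the same block probabilities and the same block-to-block transition probabilities. In both, the average of $u$ is $-\gamma\Delta$ on $A$ and $\lambda\theta$ on $B$. The next block is deterministic given the current one, except at the atom $o$. Since rewards are Bernoulli, the block-level data $X$ have the same law in both.

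The side information, including $p$, $\hat w$ and $\hat q$, is also the same. By Lemma 2 the two mixtures are within $4n^2/M$ in total variation. Apply Le Cam's inequality with (2) and let $M\to\infty$. ∎

### Proofs of Corollaries 1 and 2

Corollary 1 is the case $\alpha=\beta'=1$ and $L=\infty$.

For Corollary 2, use the construction with $\beta'=1$, so that $\omega=\min\{\alpha,\sqrt L\alpha\beta\}$. DRL depends on the data only through $X$, so it has the same mean under $\mathsf Q$ and $\mathsf W$. It is unbiased under $\mathsf W$, where $\hat w=w$, by (3) below. Its absolute bias under $\mathsf Q$ is therefore (2). ∎

### Proof of Theorem 2

Choose increasing integers $n_j$ with $\ell_{n_j}\le2^{-j}\gamma^2(1-\gamma)/16$. For each $j\ge1$, take a copy of the preceding construction with
$$\alpha=\alpha_{n_j},\qquad\beta'=\beta_{n_j},\qquad\beta=\beta'\wedge e^{-n_j},\qquad L=4\vee\beta^{-2},\qquad M=12n_j^2.$$
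For this copy, $\omega=\Phi(\alpha_{n_j},\beta_{n_j})$. Independently across $j$, choose $\mathsf Q$ or $\mathsf W$ by a fair coin and draw the splits.

Form the disjoint union, giving copy $j$ weight $2^{-j}$ in both $p$ and the target's initial distribution. The functions $w$ and $q$ are unchanged on each copy, and $\rho=\sum_j2^{-j}\rho_j$. The distribution $p$ is nonrandom and has full support, and all transition kernels have densities.

At $n=n_j$, let $(\hat w_n,\hat q_n)$ be the pair from the construction on copy $j$ and the true functions elsewhere. At all other $n$, let it be the truth. The three error bounds in the theorem then hold.

Condition on all copies other than $j$. By Lemma 2, the two mixtures for copy $j$ are within $1/3$ in total variation at sample size $n_j$. By (2), their policy values differ by at least $2\ell_{n_j}\Phi(\alpha_{n_j},\beta_{n_j})$.

Let $\xi_j$ be the probability of the error event at $n_j$, given the whole MDP. Le Cam's inequality shows that $\xi_j$ has mean at least $1/3$. By the reverse Fatou lemma, $\mathrm E\limsup_j\xi_j\ge1/3$. Some realization of the MDP therefore has $\limsup_j\xi_j\ge1/3$. ∎

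### Proof of Lemma 1

Let $D=\hat\delta-\delta=\gamma(\hat v-v)(s')-(\hat q-q)(s,a)$, so that $|D|\le2H$. Equation (1) with $f=\hat v-v$ gives $\mathrm E[w\eta D]=-(1-\gamma)\mathrm E_0(\hat v-v)$. Since $\mathrm E[\delta\mid s,a]=0$, every bounded $\tilde w(s)$ satisfies
$$(1-\gamma)\mathrm E_0\hat v+\mathrm E[\tilde w\eta\hat\delta]-\rho=\mathrm E[(\tilde w-w)\eta D].\tag{3}$$

Next apply (1) with $f=(\hat v-v)^2$, followed by Jensen's inequality. This gives $\gamma\,\mathrm E[w\eta(\hat v-v)^2(s')]\le\|\hat q-q\|_e^2$, and hence
$$\mathrm E[w\eta D^2]^{1/2}\le2\|\hat q-q\|_e\lesssim\beta.\tag{4}$$

Write $e=|\hat w-w|$. We claim that
$$|(\hat w-\tau)_+-w|\le\sqrt{2\tau w}+(e-\tau)_+.\tag{5}$$
If $(\hat w-\tau)_+>w$, the left side equals $\hat w-w-\tau\le(e-\tau)_+$. Otherwise it is at most
$$w\wedge(e+\tau)\le(w\wedge2\tau)+(e-\tau)_+,$$
and $w\wedge2\tau\le\sqrt{2\tau w}$. This proves (5).

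Combining (3)–(5) with Cauchy–Schwarz and $\mathrm E[\eta\mid s]=1$ gives
$$|\mathrm E\hat\rho_\tau-\rho|\le2\sqrt{2\tau}\,\|\hat q-q\|_e+\mathrm E[(e-\tau)_+\eta|D|].\tag{6}$$
The last term admits three bounds.

- It is zero when $\tau=C_w$, because $e\le C_w$.
- It is at most $2H\min\{\alpha,\alpha^2/(4\tau)\}$, because $(e-\tau)_+\le e\wedge(e^2/4\tau)$.
- It is at most $C_\eta\alpha\|D\|_2\lesssim\sqrt L\alpha\beta$, because $\mathrm E[(\hat v-v)^2(s')]\le LC_\eta\beta^2$.

This proves the bias bound. For the fluctuation, write
$$\hat\rho_\tau-\mathrm E\hat\rho_\tau=\int_\tau^{C_w}(\mathbb P_n-\mathrm E)\big[1\{\hat w>x\}\eta\hat\delta\big]\,dx .$$
Since $|\hat\delta|\le H$, the expected supremum over $\tau$ is at most $C_wC_\eta Hn^{-1/2}$. ∎

### Choice of the threshold

**Lemma 3.** *For all $c,c'$ there is a $\tau$ with $B_\tau(c)\vee B_\tau(c')\le2\Omega_L(c,c')$.*

*Proof.* Write $\Omega=\Omega_L(c,c')$. If $\Omega\ge\bar\beta$, take $\tau=C_w$.

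Otherwise take $\tau=(\Omega/\bar\beta)^2<1$, so that $\sqrt\tau\beta\le\Omega$. By the definition of $\Omega$, one of $\alpha$, $\sqrt L\alpha\beta$ and $(\alpha\bar\beta)^{2/3}$ is at most $\Omega$. In the last case, $\alpha^2/\tau=\alpha^2\bar\beta^2/\Omega^2\le\Omega$. Hence $B_\tau(c)\le2\Omega$. The same argument applies to $c'$. ∎

### Proof of Theorem 3

For the upper bound, if $\beta\le n^{-1/2}$ use DM, which is nonrandom and has error $\lesssim\beta$. Otherwise apply Lemmas 1 and 3 with $c'=c$.

For the lower bound, Theorem 1 with $\beta'=\beta$ gives the second term. For the first term, take a one-state MDP with $\hat w=1$ and $\hat q=H/2$. Let the rewards be $\mathrm{Bernoulli}(1/2\pm x)$, where $x=(1-\gamma)(\beta\wedge n^{-1/2})/8$. Both instances lie in the class, their values differ by $2x$, and their data laws are within $1/2$ in total variation. Le Cam's inequality finishes the proof. ∎

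### Proof of Theorem 4

The rate assumptions ensure that a sequence $\tau_n$ of the stated kind exists. Consider one fold and condition on the other. By (6), the conditional bias is
$$O_p(\sqrt{\tau_n}\beta_n+\alpha_n^2/\tau_n)=o_p(n^{-1/2}).$$

Up to a constant, the summand differs from $w\eta\delta$ by
$$\{(\hat w-\tau_n)_+-w\}\eta\hat\delta+w\eta D.$$
By (4), this has $L^2$ norm $O_p(\alpha_n+\tau_n+\beta_n)=o_p(1)$. Conditional Chebyshev shows that its centered average is $o_p(n^{-1/2})$. Sum over the two folds and apply the central limit theorem. ∎

### Proof of Theorem 5

**(i)** By symmetry, assume that the first term attains the maximum in $\Omega_L$. The class $\mathcal P_L(0,\bar\beta)$ is contained in $\mathcal P_L(c)$ or in $\mathcal P_L(c')$. Hence
$$R_L(\hat\rho;c)+R_L(\hat\rho;0,\bar\beta)\le2\{R_L(\hat\rho;c)+R_L(\hat\rho;c')\},$$
and Theorem 1 bounds the left side from below.

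**(ii)** With $K$ from Lemma 1, define
$$m_c(x)=\sup_\tau\big(|x-\hat\rho_\tau|-KB_\tau(c)\big)_+,\qquad F(x)=\inf_c\{m_c(x)+4KG(c)\}.$$
The function $F$ is 1-Lipschitz in $x$. It is also 1-Lipschitz in the continuous curve $\tau\mapsto\hat\rho_\tau$ under the supremum norm, so it is measurable. Let $\hat\rho$ be the smallest minimizer of $F$ on $\{0,1/n,\dots,1\}$.

For any $x,y,c,c'$, compare $x$ and $y$ with $\hat\rho_\tau$ at the threshold from Lemma 3. This gives
$$|x-y|\le m_c(x)+m_{c'}(y)+4K\Omega_L(c,c')\le\{m_c(x)+4KG(c)\}+\{m_{c'}(y)+4KG(c')\}.$$
Taking infima yields $|x-y|\le F(x)+F(y)$.

Now let the instance lie in $\mathcal P_L(c)$, and put $Z=\sup_\tau|\hat\rho_\tau-\mathrm E\hat\rho_\tau|$. Lemma 1 gives $F(\rho)\le Z+4KG(c)$. Since $\rho\in[0,1]$, we also have $F(\hat\rho)\le F(\rho)+1/n$. Therefore
$$|\hat\rho-\rho|\le2Z+8KG(c)+1/n.$$
Take expectations and use Lemma 1 again. ∎

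### Proof of Theorem 6

**Upper bound.** DM has error $\lesssim\beta$, which covers the case $\beta\le n^{-1/2}$. Otherwise use the weight $\tilde w_t=\hat w$ for $t\le T-2$ and $\tilde w_{T-1}=(\hat w-\tau)_+$.

Let $\mathrm E_t$ denote expectation over transition $t$, so that $\mathrm E=T^{-1}\sum_t\mathrm E_t$. Since $T^{-1}\sum_{t\le T-2}p^{(t+1)}\le p$,
$$T^{-1}\sum_{t\le T-2}\mathrm E_t[D^2]\lesssim\beta^2.\tag{7}$$

We first bound the variance. Within a trajectory, $T^{-1}\sum_t\tilde w_t\eta\delta$ is an average of bounded martingale differences, so its variance is $\lesssim1/T$. By (7) and Jensen's inequality, $T^{-1}\sum_t\tilde w_t\eta D$ has second moment $\lesssim\beta^2+T^{-2}$. The estimator therefore has standard deviation $\lesssim n^{-1/2}+\beta/\sqrt N$.

As in (3), the bias is $T^{-1}\sum_t\mathrm E_t[(\tilde w_t-w)\eta D]$. By (7), the steps $t\le T-2$ contribute $\lesssim\alpha\beta$.

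The last step always contributes $\lesssim1/T$. For a finer bound, use (4), (5) and the inequality $T^{-1}\mathrm E_{T-1}f\le\mathrm Ef$ for $f\ge0$. These show that its contribution is
$$\lesssim\beta\sqrt{\tau/T}+1\{\tau<C_w\}\min\{\alpha/\sqrt T,\ \alpha^2/\tau\}.$$
The best of the choices $\tau=0$, $\tau=C_w$ and $\tau=C_w\wedge(\alpha^2\sqrt T/\beta)^{2/3}$ makes this contribution $\lesssim\Phi_T$.

**Lower bound: the term $\beta\wedge n^{-1/2}$.** Use the one-state example from the proof of Theorem 3.

**Lower bound: the terms $\beta/\sqrt N+\alpha\beta$.** Take a single block $A$ in which every state is absorbing, and let the target start uniformly. Put
$$\mu_\pm=\frac12\pm\frac1{8\sqrt N},\qquad f_\pm=\mu_\pm\pm\frac\alpha4.$$
Under hypothesis $\pm$, use a hidden split with fraction $f_\pm$. The data start uniformly in $A_1$ with probability $\mu_\pm$, and uniformly in $A_0$ otherwise. The reward is $1/2+(1-\gamma)\beta/2$ on $A_1$ and $1/2-(1-\gamma)\beta/2$ on $A_0$.

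With $\hat w=1$ and $\hat q=H/2$, we have $|w-\hat w|\le2\alpha/3$ and $|q-\hat q|=\beta/2$. The two policy values differ by
$$(1-\gamma)\beta\,(f_+-f_-)\asymp\beta/\sqrt N+\alpha\beta.$$
Each trajectory is determined by one point and its reward. The block-level data therefore amount to $N$ draws from $\mathrm{Bernoulli}(\mu_\pm)$. By Lemma 2 the mixtures are within $1/2+N^2/M$ in total variation. Apply Le Cam's inequality and let $M\to\infty$.

**Lower bound: the term $\Phi_T$.** For $T=1$ this is Theorem 1, so let $T\ge2$. Take the construction of Theorem 1 with
$$\tilde\alpha=1\wedge\alpha\sqrt T,\qquad\tilde\beta=\tilde\beta'=(1-\gamma)(1\wedge\beta\sqrt T),\qquad L=4\vee\tilde\beta^{-2}.$$
Call its data distribution $\tilde p$.

Add an absorbing state $z'$ and a path $y_0\to\dots\to y_{T-2}$, all with reward $1/2$. From $y_{T-2}$ the next state is drawn from $\tilde p$. The data start at $z'$ or $y_0$ with equal probability. The target starts at $o$ with probability $1/(2T)$ and at $z'$ otherwise.

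On the original states, both $p$ and $d$ are multiplied by $1/(2T)$, so $w$ is unchanged there. On the new states, $w(z')\le2$ and $w(y_t)=0$. Extend $\hat w$ by these exact values and keep $\hat q=H/2$.

We have $|(q-\hat q)(y_{T-1-k})|\le\gamma^k\tilde\beta$ for $1\le k\le T-1$. Hence
$$\|\hat w-w\|_2^2\le\frac{\tilde\alpha^2}{2T}\le\alpha^2,\qquad\|\hat q-q\|_2^2\le\frac{\tilde\beta^2}{2T(1-\gamma^2)}\le\beta^2.$$

Each trajectory contains at most one transition from the original states, and the current state of that transition has law $\tilde p$. So Lemma 2 applies as before. By (2), the value gap is
$$\frac{\gamma^2(1-\gamma)}{16T}\,\Phi(\tilde\alpha,\tilde\beta)\gtrsim\Phi_T.$$
The last step uses the identity $\Phi(1\wedge x,1\wedge y)=\min\{1,x,y,(xy)^{2/3}\}$.

The minimax risk is at least the maximum of the three lower bounds, and hence at least a constant times their sum. ∎
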